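\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Maximal Equilibrium Region Theorem for Dynamic Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the discounted infinite horizon game of Ntemos, Pikramenos and Kalouptsidis, in which two agents track a finite Markov chain and may send each other their finite-valued observations at a positive cost. Their main theorem concerns grim trigger strategies that share only on a prescribed region of beliefs: among the equilibrium regions there is a unique maximal one, and no other equilibrium region pays either agent more. We give a short, self-contained proof under the original assumptions. The supremum of the equilibrium values satisfies, as an inequality, the linear equation for the payoff of the union of the regions. One comparison then shows both that the union is payoff dominant and that it is an equilibrium region. The proof uses no theory of partially observed decision processes, no monotonicity theorem for best responses, and neither Zorn's lemma nor a fixed point theorem. We also show that the refinement algorithm of those authors, run with exact best responses, produces sets that decrease to the maximal region.
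\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{gents} who estimate the same changing quantity benefit from pooling their measurements. When transmission is costly, however, each would rather receive than send. The only reason to send a measurement today is that doing so may keep the other agent sending tomorrow, and the value of tomorrow's data depends on how uncertain the agents will then be.

Ntemos, Pikramenos and Kalouptsidis \cite{NPK} model this situation as a \emph{Dynamic Information Sharing Game} (DISG). They study \emph{Constrained Grim Trigger} (CGT) strategies, under which an agent shares until somebody withholds an observation or the common belief leaves a given region. A region that reproduces itself under both agents' best responses is an \emph{equilibrium region}. Their main result \cite[Theorem~6]{NPK} says that the discounted game has a unique maximal equilibrium region, and that this region is best for both agents among all equilibrium regions. Our purpose is to prove this result directly from the definition of the game.

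\subsection{Related work}
The proof in \cite{NPK}, which is the only one we know of, has five stages. The best-response problem is identified as a partially observed Markov decision process, or POMDP (Theorem~2 there). The Bellman equation and the optimality of stationary policies then supply a best response of CGT form (Theorem~3). Belief trajectories are split according to an exit time to show that the optimal value grows with the opponent's region (Theorem~5). It follows that the union of two equilibrium regions is another one (Lemma~4). Finally, Zorn's lemma provides a maximal element.

The last two stages can be replaced by Tarski's fixed point theorem \cite{Tarski}, a standard tool in timing games with complementarities; see, e.g., \cite{CDL}. That shortcut leaves two separate tasks. One must still prove that best responses are monotone in the region, and that the CGT profile attains the optimal value. In our proof a single linear comparison replaces both tasks and the fixed point step.

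Extremal equilibria of a similar kind occur in other models. Chassang \cite{Chassang} obtains a most cooperative equilibrium in global games with exit. Maor and Solan \cite{MS} construct the largest cooperation events for grim trigger strategies when discount factors are private. Closest in technique is the work of Huang and Zhou \cite{HZ} on time-inconsistent stopping, where equilibria arise as monotone limits of regions and an optimal equilibrium is the intersection of all equilibrium stopping regions.

The ideas we combine are classical. Certifying an equilibrium by continuation values that support themselves is the self-generation principle of Abreu, Pearce and Stacchetti \cite{APS}. Taking a supremum of subsolutions goes back to Perron \cite{Perron} and also underlies \cite{Tarski}. The comparison step is the usual discounting estimate of dynamic programming \cite{Blackwell}.

\subsection{This work and its contributions}
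We prove the maximal region theorem (Theorem~\ref{main}) by reversing the order of its two assertions. We first show that following the union of all equilibrium regions pays at least as much as any equilibrium value. The union then inherits the incentive to share from its members, so it is an equilibrium region. The whole argument consists of conditioning on the first period (Lemma~\ref{first}), one subtraction (Lemma~\ref{test}) and one supremum. As in \cite{NPK}, the state and observation sets are finite, costs are positive, the discount factor is below one, regions are arbitrary sets, and deviations are arbitrary behavioral strategies.

The remaining results are not used in that proof. The same two lemmas recover the best-response and monotonicity theorems of \cite{NPK} (Proposition~\ref{mono}) and its sufficient conditions for cooperation (Corollary~\ref{absorb}). They also show that the exact iterates of its refinement algorithm decrease to the maximal region (Theorem~\ref{itra}). In \cite{NPK} the iterates are shown to contain that region, and to equal it if the algorithm halts early. We do not revisit the finite horizon game.

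\subsection{Notation}
The agents are $n\in\{1,2\}$, and $-n$ is the opponent of $n$. We write $\Delta$ for the set of probability distributions on the state space, $\one_C$ for the indicator of $C\subseteq\Delta$, and $u^+=\max\{u,0\}$. Relations between functions hold pointwise on $\Delta$ unless a smaller set is named.

\section{Dynamic Information Sharing}
\label{model}
This section and the next recall the model of \cite{NPK}.

\noindent\textbf{State and observations.} The state $X_t$, $t=0,1,\ldots$, lies in a finite set $\mathcal X$, and $X_0$ has a commonly known prior $\pi_0$. Agent $n$ observes $Y^n_t$, which also takes finitely many values. Given $X_t=x$, the pair $Y_t=(Y^1_t,Y^2_t)$ has law $\ell(y|x)=\ell^1(y^1|x)\ell^2(y^2|x)$ and $X_{t+1}$ has law $p(\cdot|x)$. These two draws are conditionally independent of each other, of the past and of the current actions.

\noindent\textbf{Data exchange.} Before $Y_t$ is observed, the agents simultaneously choose $A^1_t,A^2_t\in\{0,1\}$. Agent $n$ transmits $Z^n_t=Y^n_t$ if $A^n_t=1$, and a blank symbol $Z^n_t=\epsilon$ otherwise.

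\noindent\textbf{Histories and strategies.} At the start of period $t$, agent $n$ knows the history
\[
H^n_t=(Y^n_j,Z^{-n}_j,A^1_j,A^2_j)_{j<t}.
\]
A behavioral strategy assigns a probability of sharing to each such history. The agents randomize independently.

\section{Rewards and Beliefs}
\label{rewards}
\subsection{Expected rewards}
At the realized history $h^n_t$, the expected reward of agent $n$ is a conditional mutual information less a transmission cost,
\begin{equation}
\label{reward}
R^n_t=I(X_t;Z^{-n}_t\mid Y^n_t,h^n_t)-c^nA^n_t,\qquad c^n>0.
\end{equation}
Her payoff is $\mathbb E\sum_{t\ge0}\delta^tR^n_t$, where $\delta\in[0,1)$. Let $r^n(\pi)$ be the value of $I(X_0;Y^{-n}_0\mid Y^n_0)$ under the prior $\pi$. Then
\begin{equation}
\label{bounds}
0\le r^n\le\log|\mathcal X|.
\end{equation}

\subsection{Beliefs during cooperation}
For $\pi\in\Delta$ put $q(y|\pi)=\sum_x\pi(x)\ell(y|x)$. When $q(y|\pi)>0$, put
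\begin{equation}
\label{filter}
f(\pi,y)=\sum_x\frac{\pi(x)\ell(y|x)}{q(y|\pi)}\,p(\cdot|x).
\end{equation}
The recursion $\pi_{t+1}=f(\pi_t,Y_t)$ gives the law $\pi_t$ of $X_t$ conditional on $Y_0,\ldots,Y_{t-1}$. Its transition operator is
\begin{equation}
\label{P}
Pv(\pi)=\sum_{y:\,q(y|\pi)>0}q(y|\pi)\,v(f(\pi,y)).
\end{equation}
This is a finite weighted average. Hence $P$ is defined for every real function $v$, is linear, and preserves order and constants.

Let the \emph{status} $S_t$ be $1$ if all actions before time $t$ equal $1$, and $0$ otherwise. When $S_t=1$, both agents know exactly $Y_0,\ldots,Y_{t-1}$. The probabilities of their past actions depend only on these observations and cancel from Bayes' rule. Thus both hold the belief $\pi_t$, whatever their strategies. The same update is used after actions of probability zero, which is the signaling-free convention of \cite{NPK}.

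By the Markov property, the game therefore \emph{restarts}: after a history with $S_t=1$, what remains is a copy of the game with prior $\pi_t$.

\section{Constrained Grim Trigger Strategies in the Infinite Horizon}
\subsection{Strategies and values}
\begin{Def}[\cite{NPK}]
For $C\subseteq\Delta$, the CGT strategy $\sigma^C$ shares at time $t$ if and only if $S_t=1$ and $\pi_t\in C$.
\end{Def}

Suppose that agent $-n$ uses $\sigma^C$. Her action $B_t=S_t\one_C(\pi_t)$ is then known to agent $n$, and her message is $Y^{-n}_t$ if $B_t=1$ and a constant if $B_t=0$. For any strategy of agent $n$, \eqref{reward} and the definition of the status give
\begin{equation}
\label{stage}
R^n_t=B_t\,r^n(\pi_t)-c^nA^n_t,\qquad S_{t+1}=B_tA^n_t .
\end{equation}
For the game with prior $\pi$, define:
\begin{itemize}
\item $V^n_C(\pi)$, the supremum of agent $n$'s payoff against $\sigma^C$ over all behavioral strategies;
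\item $W^n_C(\pi)$, her payoff when both agents use $\sigma^C$.
\end{itemize}
There are finitely many histories of each length, so these numbers are defined for every set $C$. Both are bounded in absolute value by $(\log|\mathcal X|+c^n)/(1-\delta)$, and by definition
\begin{equation}
\label{WV}
W^n_C\le V^n_C .
\end{equation}

In the notation of \cite{NPK}, these are $V^{n,*,C}(s,\pi)$ and $V^{n,C,C}(s,\pi)$ at status $s=1$. At status $0$ both values are zero. Indeed, by \eqref{stage} all remaining rewards are then $-c^nA^n_t\le0$, and they vanish under any CGT strategy.

The reward of action $a$ at status $1$, plus the discounted optimal value of the next position, is consequently
\begin{equation}
\label{Q}
Q^n_C(\cdot,a)=\one_C\,(r^n+a\,\delta PV^n_C)-ac^n .
\end{equation}

\begin{Def}[\cite{NPK}]
The best-response region of agent $n$ is
\[
O^n(C)=\{\pi\in\Delta: Q^n_C(\pi,1)\ge Q^n_C(\pi,0)\}.
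\]
A set $C$ is an \emph{equilibrium region} if $O^1(C)=O^2(C)=C$. The family of equilibrium regions is denoted by $\mathcal E$.
\end{Def}

The following lemma records what is learned from the first period. It does not assume that an optimal strategy exists. All proofs are given in the Appendix.

\begin{Lem}
\label{first}
For every $C\subseteq\Delta$ and each agent $n$,
\begin{align}
O^n(C)&=\{\pi\in C:\delta PV^n_C(\pi)\ge c^n\},\label{O}\\
V^n_C&\le\one_C\,r^n+\one_{O^n(C)}\,(\delta PV^n_C-c^n),\label{V}\\
W^n_C&=\one_C\,(r^n-c^n+\delta PW^n_C).\label{W}
\end{align}
\end{Lem}

In particular $O^n(C)\subseteq C$. Hence $\emptyset\in\mathcal E$, and two regions with $C^1=O^1(C^2)$ and $C^2=O^2(C^1)$ must coincide. Nothing is lost by giving both agents the same region.

\subsection{Equilibrium regions}
Think of a function $w$ as a payoff promised to an agent. The next lemma certifies a region if the promise covers the cost of sharing and can be met by one round of cooperation followed by the same promise.

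\begin{Lem}
\label{test}
Fix $D\subseteq\Delta$ and an agent $n$. Suppose that a bounded function $w:\Delta\to\mathbb R$ satisfies
\begin{align}
\delta Pw&\ge c^n\quad\text{on }D,\label{T1}\\
w&\le\one_D\,(r^n-c^n+\delta Pw).\label{T2}
\end{align}
Then $w\le W^n_D$ and $O^n(D)=D$.
\end{Lem}

Promising the supremum of the equilibrium values yields the main theorem.

\begin{Thm}
\label{main}
In the game of Sections~\ref{model} and~\ref{rewards}, the following hold.
\begin{enumerate}
\item The union $U$ of any nonempty family $\mathcal F\subseteq\mathcal E$ belongs to $\mathcal E$, and $V^n_C\le W^n_U$ for all $C\in\mathcal F$ and $n=1,2$.
\item The set $\Pi^*=\bigcup_{C\in\mathcal E}C$ is the unique maximal equilibrium region. For every $C\in\mathcal E$, the profile $(\sigma^{\Pi^*},\sigma^{\Pi^*})$ pays each agent at least as much as $(\sigma^C,\sigma^C)$, at every status and belief.
\item For every $C\in\mathcal E$, the strategy $\sigma^C$ is a best response to itself after every history.
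\end{enumerate}
\end{Thm}

Part 2) is \cite[Theorem~6]{NPK}, and part 3) is \cite[Proposition~2]{NPK}.

\begin{Rem}
Mutual information enters only through \eqref{bounds} and \eqref{stage}, and the value of the upper bound is immaterial. All our results hold for any expected reception gain that is a bounded nonnegative function of $\pi_t$ when the opponent shares, and zero when she is known not to share. This covers the rewards of \cite[Section~III-D]{NPK} under conditions (A) and (B) there, with beliefs entering through $\pi_t$ as in the CGT analysis of that paper.
\end{Rem}

\subsection{Best responses, computation and nonemptiness}
The proof of Theorem~\ref{main} bypasses Theorems~3 and~5 of \cite{NPK}. They can be recovered together by one more subtraction.

\begin{Prp}
\label{mono}
For every $C\subseteq\Delta$, the strategy $\sigma^{O^n(C)}$ is a best response of agent $n$ to $\sigma^C$. If $C\subseteq C'$, then $V^n_C\le V^n_{C'}$ and $O^n(C)\subseteq O^n(C')$.
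\end{Prp}

The Iterative Refinement Algorithm of \cite{NPK} fixes an agent $n$ and computes
\begin{equation}
\label{alg}
D_0=\Delta,\qquad D_{k+1}=O^n(O^{-n}(D_k)).
\end{equation}
Lemma~\ref{test} identifies its limit. The passage to the limit is in the spirit of \cite{APS} and \cite[Theorem~3.1]{HZ}.

\begin{Thm}
\label{itra}
The exact iterates \eqref{alg} are nonincreasing, and $\bigcap_kD_k=\Pi^*$.
\end{Thm}

Thus each belief outside $\Pi^*$ is discarded after finitely many iterations. Finally, a promise that is constant on a set of beliefs gives a condition under which cooperation takes place.

\begin{Cor}
\label{absorb}
Let $\delta>0$ and $C\subseteq D\subseteq\Delta$. Suppose that $f(\pi,y)\in C$ whenever $\pi\in D$ and $q(y|\pi)>0$, and that $c^n\le\delta r^n$ on $C$ for $n=1,2$. Then $D\in\mathcal E$.
\end{Cor}

The case $D=C$ gives part 1) of \cite[Theorem~7]{NPK}. For part 2), let $C$ consist of the beliefs with
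\[
\min_xp(x'|x)\le\pi(x')\le\max_xp(x'|x)\quad\text{for all }x'.
\]
By \eqref{filter}, every updated belief is an average of the rows $p(\cdot|x)$ and so lies in $C$. Taking $D=\Delta$, we get $\Pi^*=\Delta$ whenever $0<c^n\le\delta\inf_Cr^n$ for both agents.

\section{Conclusion}
In this work the maximal equilibrium region theorem for the discounted DISG was derived from one comparison with a linear payoff equation. The same comparison identified the limit of the exact refinement algorithm. As in \cite{NPK}, optimality is relative to equilibrium regions. We make no claim about equilibria in which sharing can resume after an interruption, or about the algorithm's rate of convergence.

\appendix
\section*{Proof of Lemma \ref{first}}
We omit the index $n$. By \eqref{Q},
\[
Q_C(\cdot,1)-Q_C(\cdot,0)=\delta\one_CPV_C-c .
\]
This is negative outside $C$, which proves \eqref{O}. Since $Q_C(\cdot,0)=\one_Cr$, it also shows that the right side of \eqref{V} equals $\max_aQ_C(\cdot,a)$.

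Fix a prior $\pi$ and any strategy against $\sigma^C$. Condition on its first action $a$, which is independent of the states and observations. By \eqref{stage}, the first reward is $\one_C(\pi)r(\pi)-ac$. If $a\one_C(\pi)=0$, then $S_1=0$ and no later reward is positive. Otherwise $Y_0=y$ with probability $q(y|\pi)$, the game restarts against $\sigma^C$ with prior $f(\pi,y)$, and the rest of the strategy earns at most $V_C(f(\pi,y))$. In both cases the conditional payoff is at most $Q_C(\pi,a)$. Averaging over $a$ and taking the supremum over strategies gives \eqref{V}.

Now let both agents use $\sigma^C$. If $\pi\notin C$, nobody ever shares and the payoff is zero. If $\pi\in C$, the first reward is $r(\pi)-c$ and the same profile restarts at $f(\pi,Y_0)$. This is \eqref{W}.\qed

\section*{Proof of Lemma \ref{test}}
For any bounded function $u$,
\begin{equation}
\label{compare}
u\le\delta\one_DPu\quad\Longrightarrow\quad u\le0 .
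\end{equation}
Indeed, with $M=\sup u^+$ the premise gives $u\le\delta M$. Hence $M\le\delta M$, and $M=0$.

Subtracting \eqref{W}, written for $D$, from \eqref{T2} shows that $u=w-W^n_D$ satisfies the premise. Together with \eqref{WV}, this gives $w\le W^n_D\le V^n_D$. By \eqref{T1} we then have $\delta PV^n_D\ge\delta Pw\ge c^n$ on $D$, so $O^n(D)=D$ by \eqref{O}.\qed

\section*{Proof of Theorem \ref{main}}
Fix $n$ and let $w=\sup_{C\in\mathcal F}V^n_C$, a bounded function. Each $\pi\in U$ lies in some $C\in\mathcal F$, and $C=O^n(C)$, so \eqref{O} gives
\[
\delta Pw(\pi)\ge\delta PV^n_C(\pi)\ge c^n .
\]
This is \eqref{T1} for $D=U$. Since $r^n\ge0$, it also shows that $r^n-c^n+\delta Pw\ge0$ on $U$. Hence, for every $C\in\mathcal F$, \eqref{V} yields
\begin{align*}
V^n_C&\le\one_C\,(r^n-c^n+\delta PV^n_C)\\
&\le\one_U\,(r^n-c^n+\delta Pw).
\end{align*}
Taking the supremum over $C$ gives \eqref{T2}. By Lemma~\ref{test}, $w\le W^n_U$ and $O^n(U)=U$. As $n$ was arbitrary, part 1) follows.

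For part 2), take $\mathcal F=\mathcal E$. Then $\Pi^*$ belongs to $\mathcal E$ and contains every member of $\mathcal E$, so it is the only maximal one. Moreover $W^n_C\le V^n_C\le W^n_{\Pi^*}$ for all $C\in\mathcal E$. At status $0$ both profiles pay zero.

For part 3), take $\mathcal F=\{C\}$ to get $W^n_C=V^n_C$. By the restart property, $\sigma^C$ is optimal after every history of status $1$. At status $0$ it earns the optimal value, zero.\qed

\section*{Proof of Proposition \ref{mono}}
Let $C\subseteq C'$ and $D=O^n(C)$. Let $J$ be agent $n$'s payoff from $\sigma^D$ against $\sigma^{C'}$, as a function of the prior. Since $D\subseteq C'$, conditioning on the first period gives
\[
J=\one_{C'}\,r^n+\one_D\,(\delta PJ-c^n).
\]
Subtract this from \eqref{V} and use $\one_Cr^n\le\one_{C'}r^n$ to get
\[
V^n_C-J\le\delta\one_DP(V^n_C-J).
\]
By \eqref{compare}, $V^n_C\le J\le V^n_{C'}$. The choice $C'=C$ shows that $\sigma^D$ is a best response. The inclusion $O^n(C)\subseteq O^n(C')$ follows from \eqref{O}.\qed

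\section*{Proof of Theorem \ref{itra}}
Let $E_0=\Delta$, and obtain $E_1,E_2,\ldots$ by applying $O^{-n}$ and $O^n$ alternately, so that $D_k=E_{2k}$. These sets are nonincreasing by \eqref{O}. Both operators fix $\Pi^*$ and preserve inclusion, so every $E_j$ contains $\Pi^*$. It remains to show that $D=\bigcap_jE_j$ belongs to $\mathcal E$, for then $D\subseteq\Pi^*$.

Fix an agent $m$. By Proposition~\ref{mono}, $V^m_{E_j}$ decreases pointwise to a bounded function $w$. Since \eqref{P} is a finite sum, $PV^m_{E_j}\to Pw$ pointwise. Also $\one_{E_j}\to\one_D$ pointwise. For the infinitely many $j$ with $E_{j+1}=O^m(E_j)$, \eqref{O} and \eqref{V} give
\begin{align*}
\delta PV^m_{E_j}&\ge c^m\quad\text{on }D,\\
V^m_{E_j}&\le\one_{E_j}r^m+\one_{E_{j+1}}(\delta PV^m_{E_j}-c^m).
\end{align*}
In the limit along these $j$ we obtain \eqref{T1} and \eqref{T2}. Lemma~\ref{test} gives $O^m(D)=D$ for $m=1,2$.\qed

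\section*{Proof of Corollary \ref{absorb}}
For each $n$ take $w=(c^n/\delta)\one_C$. On $D$ we have $P\one_C=1$, so $\delta Pw=c^n$ there and \eqref{T1} holds. The right side of \eqref{T2} is then $\one_Dr^n$, which is at least $w$ by hypothesis and \eqref{bounds}. Lemma~\ref{test} applies.\qed

\begin{thebibliography}{9}
\bibitem{NPK}
K. Ntemos, G. Pikramenos, and N. Kalouptsidis, ``Dynamic information sharing and punishment strategies,'' arXiv:2103.14979, 2021.
\bibitem{Tarski}
A. Tarski, ``A lattice-theoretical fixpoint theorem and its applications,'' \emph{Pacific Journal of Mathematics}, vol.~5, no.~2, pp. 285--309, 1955.
\bibitem{CDL}
R. Carmona, F. Delarue, and D. Lacker, ``Mean field games of timing and models for bank runs,'' arXiv:1606.03709, 2016.
\bibitem{Chassang}
S. Chassang, ``Fear of miscoordination and the robustness of cooperation in dynamic global games with exit,'' \emph{Econometrica}, vol.~78, no.~3, pp. 973--1006, 2010.
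\bibitem{MS}
C. Maor and E. Solan, ``Cooperation under incomplete information on the discount factors,'' arXiv:1411.1368, 2014.
\bibitem{HZ}
Y.-J. Huang and Z. Zhou, ``The optimal equilibrium for time-inconsistent stopping problems -- the discrete-time case,'' arXiv:1707.04981, 2017.
\bibitem{APS}
D. Abreu, D. Pearce, and E. Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, no.~5, pp. 1041--1063, 1990.
\bibitem{Perron}
O. Perron, ``Eine neue Behandlung der ersten Randwertaufgabe f\"ur $\Delta u=0$,'' \emph{Mathematische Zeitschrift}, vol.~18, pp. 42--54, 1923.
\bibitem{Blackwell}
D. Blackwell, ``Discounted dynamic programming,'' \emph{The Annals of Mathematical Statistics}, vol.~36, no.~1, pp. 226--235, 1965.
\end{thebibliography}
\end{document}
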